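# ω-Categorical Sandwiches and the Integers

Claude

*Autonomous unpublished manuscript*

## Abstract

A sandwich for a promise constraint satisfaction problem $\mathrm{PCSP}(\mathbb A,\mathbb B)$ is a structure $\mathbb S$ with $\mathbb A\to\mathbb S\to\mathbb B$. We construct a finite structure $\mathbb B$ such that $\mathrm{PCSP}(\text{1-IN-3},\mathbb B)$ is solved by linear equations over the integers, but, under two average-case hardness assumptions, has no $\omega$-categorical sandwich whose CSP is in P. The assumptions concern learning with bounded errors and planted $k$-SUM. Without any assumption, we show that a sandwich for this problem has an NP-hard CSP if it is a reduct of an $\omega$-categorical Ramsey structure, or if it is symmetric, connected and has a minimal finite factor. The structure $\mathbb B$ refines not-all-equal, for which the corresponding question of Barto remains open.

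## 1 Introduction

Let $\mathbb A\to\mathbb B$ be finite relational structures. The problem $\mathrm{PCSP}(\mathbb A,\mathbb B)$ is to distinguish finite structures that map homomorphically to $\mathbb A$ from those that do not map to $\mathbb B$. A *sandwich* for this problem is a possibly infinite structure $\mathbb S$ with $\mathbb A\to\mathbb S\to\mathbb B$. Any algorithm for $\mathrm{CSP}(\mathbb S)$ solves the promise problem, and Brakensiek and Guruswami [10] conjectured that every tractable PCSP can be solved in this way.

The standard example is 1-in-3 versus not-all-equal. For a commutative ring $K$, let $\mathbb L(K)$ be the structure on $K$ with the single relation $x+y+z=1$. Then
$$\text{1-IN-3}\to\mathbb L(\mathbb Z)\to\mathrm{NAE},$$
and $\mathrm{CSP}(\mathbb L(\mathbb Z))$ is in P. Barto [7] proved that every finite sandwich for this problem has an NP-hard CSP. The algebraic theory of infinite-domain CSPs is built on $\omega$-categorical structures, and $\mathbb L(\mathbb Z)$ is not one of them. Barto therefore asked whether his theorem extends to that class.

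**Question 1** ([7, Question 4.1]). *Is $\mathrm{CSP}(\mathbb S)$ NP-hard for every $\omega$-categorical $\mathbb S$ with $\text{1-IN-3}\to\mathbb S\to\mathrm{NAE}$?*

Guzmán-Pro [14] used *minimal finite factors* to give a positive answer when $\mathrm{CSP}(\mathbb S)$ is in the logic GMSNP. He showed that GMSNP sandwiches solve no more PCSPs than finite ones. General $\omega$-categorical sandwiches do solve more, unless P = NP, as shown by Mottet [18] and by Pinsker et al. [19]. Their CSPs can also have wild complexity [13], and no classification is available from which to read off lower bounds.

Behind Question 1 lies a broader one: do $\omega$-categorical sandwiches suffice for all tractable PCSPs? We show that they do not, assuming that two problems on random linear equations are hard (Hypothesis 6). Our example keeps 1-IN-3 and $\mathbb L(\mathbb Z)$, and replaces NAE by a finer finite quotient of the integers.

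**Theorem 2.** *There is a finite structure $\mathbb B$ with $\mathbb L(\mathbb Z)\to\mathbb B\to\mathrm{NAE}$ such that the following statements hold whenever $\text{1-IN-3}\to\mathbb S\to\mathbb B$.*

1. *Assume Hypothesis 6. If $\mathbb S$ is $\omega$-categorical, then $\mathrm{CSP}(\mathbb S)$ is not in P.*
2. *If $\mathbb S$ is a reduct of an $\omega$-categorical Ramsey structure, then $\mathrm{CSP}(\mathbb S)$ is NP-hard.*
3. *If $\mathbb S$ is symmetric and connected, and $\mathrm{CSP}(\mathbb S)$ is not NP-hard, then $\mathbb S$ maps to $\mathbb L(\widehat{\mathbb Z}_3)$ and has no minimal finite factor. Here $\widehat{\mathbb Z}_3$ is the ring of $3$-adic integers.*

Items 2 and 3 are unconditional. To our knowledge, item 1 is the first result that excludes all $\omega$-categorical sandwiches for a tractable PCSP. It does not settle Question 1, whose right-hand side is NAE.

The proof has two steps. The structure $\mathbb B$ remembers only a few ternary digits of an integer. We first show that the polymorphisms of a sandwich that is not NP-hard recover all the digits. We then show that, in an $\omega$-categorical sandwich, instances can force only finitely many different values on the sum of a fixed number of variables. An algorithm for such a sandwich would refute almost all noisy linear systems that contain a short dependency, in time independent of the length of that dependency.

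Section 2 contains the background. In Section 3 we define $\mathbb B$ and prove Theorem 2. Section 4 gives consequences for pp-constructions and for inputs of large girth, and closes with two questions.

## 2 Preliminaries

### 2.1 Rooted instances

Unless stated otherwise, structures have one ternary relation, whose tuples we call *edges*. A structure is *symmetric* if every permutation of an edge is an edge. It is *connected* if its incidence graph is connected. Both 1-IN-3 and NAE have domain $\{0,1\}$. The edges of 1-IN-3 are the permutations of $(0,0,1)$, and those of NAE are the non-constant triples.

A *rooted instance* is a finite symmetric connected structure with two distinguished vertices $0$ and $1$ such that $(0,0,1)$ is an edge. A *solution over $K$* is a homomorphism to $\mathbb L(K)$ that sends $0$ to $0$ and $1$ to $1$.

Given any structure $\mathbb S$, delete every edge that has a permutation which is not an edge. Then keep only the components that contain an edge of the form $(s,s,t)$. We call the result the *rooted part* $\mathbb S_0$ of $\mathbb S$. It is invariant under the automorphisms of $\mathbb S$. If $\mathbb S$ is symmetric and connected and $\text{1-IN-3}\to\mathbb S$, then $\mathbb S_0=\mathbb S$.

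### 2.2 Minimal finite factors and Ramsey structures

A countable structure is *$\omega$-categorical* if its automorphism group has finitely many orbits of $m$-tuples for every $m$. A *reduct* of $\mathbb M$ is a structure on the same domain whose relations are first-order definable in $\mathbb M$.

We refer to [9] for Ramsey structures. Reducts of $\omega$-categorical Ramsey structures include the finite structures, $(\mathbb Q,<)$, the random graph and the atomless Boolean algebra. Not every $\omega$-categorical structure is such a reduct [12].

We need one standard property of an $\omega$-categorical Ramsey structure $\mathbb M$. For every finite colouring $c$ of $M$ and every finite $W\subseteq M$, there is an automorphism $\theta$ such that $c\circ\theta$ is constant on the intersection of $W$ with each orbit.

Following [14], a finite structure $\mathbb C$ is a *minimal finite factor* of $\mathbb S$ if $\mathbb C$ and $\mathbb S$ map to the same finite structures. In particular, $\mathbb S\to\mathbb C$. The next argument is well known, see for instance [17].

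**Lemma 3.** *If $\mathbb S$ is a reduct of an $\omega$-categorical Ramsey structure $\mathbb M$, then $\mathbb S_0$ has a minimal finite factor.*

*Proof.* Let $\mathbb C$ be the quotient of $\mathbb S_0$ by the orbits of $\mathrm{Aut}(\mathbb M)$. Choose a finite $W\subseteq S_0$ that contains a preimage of each vertex and each edge of $\mathbb C$. Let $c$ be a homomorphism from $\mathbb S_0$ to a finite structure $\mathbb D$. Extend $c$ arbitrarily to a finite colouring of $M$, and choose $\theta$ as above. The restriction of $c\circ\theta$ to $W$ induces a homomorphism $\mathbb C\to\mathbb D$. □

### 2.3 Bounded supports

A *label cover instance* with $n$ labels is a finite digraph with a map $\pi\colon[n]\to[n]$ on each arc $(u,v)$. A labelling $\ell$ satisfies this arc if $\pi(\ell(u))=\ell(v)$.

**Theorem 4** ([5, 21]). *For every $\varepsilon>0$ there is an $n$ such that it is NP-hard to distinguish satisfiable label cover instances with $n$ labels from those in which no labelling satisfies more than an $\varepsilon$-fraction of the arcs.*

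Let $K$ be $\mathbb Z/3$ or $\widehat{\mathbb Z}_3$, and let $\rho\colon\mathbb S_0\to\mathbb L(K)$ be a homomorphism. Let $\mathbb X$ be a rooted instance. We identify $I\subseteq[n]$ with the vertex of $\mathbb X^n$ that has entry $1$ on $I$ and entry $0$ elsewhere. Every ordered partition of $[n]$ into three possibly empty sets is then an edge of $\mathbb X^n$.

A homomorphism $f\colon\mathbb X^n\to\mathbb S$ sends these vertices and edges into $\mathbb S_0$, so we may define
$$\mu_f(I)=\rho(f(I))-\rho(f(\varnothing)).$$
Comparing the partitions $(I,J,C)$ and $(I\cup J,\varnothing,C)$ shows that $\mu_f$ is additive on disjoint sets. Moreover, $\mu_f([n])=1-3\rho(f(\varnothing))\neq0$. Hence the *support*
$$\mathrm{supp}(f)=\{i:\mu_f(\{i\})\ne0\}$$
is non-empty. The following is a case of a standard hardness criterion [6, 8]. We include the proof because $\mathbb S$ may be infinite.

**Lemma 5.** *Suppose that $\mathbb X\to\mathbb S$, and that there is an $L$ with $|\mathrm{supp}(f)|\le L$ for all $n$ and all $f\colon\mathbb X^n\to\mathbb S$. Then $\mathrm{CSP}(\mathbb S)$ is NP-hard.*

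*Proof.* Apply Theorem 4 with $\varepsilon<L^{-2}$. Given a label cover instance, take a copy of $\mathbb X^n$ for each vertex. For each arc $(u,v)$ with map $\pi$, identify every tuple $y$ in the copy of $v$ with $y\circ\pi$ in the copy of $u$. Call the result $\mathbb Y$.

If $\ell$ satisfies all arcs, then projecting the copy of each $u$ to coordinate $\ell(u)$ gives $\mathbb Y\to\mathbb X\to\mathbb S$.

Conversely, a homomorphism $\mathbb Y\to\mathbb S$ gives homomorphisms $f_u\colon\mathbb X^n\to\mathbb S$ with $\mu_{f_v}(J)=\mu_{f_u}(\pi^{-1}(J))$ on each arc. Thus $\mathrm{supp}(f_v)\subseteq\pi(\mathrm{supp}(f_u))$. Labels chosen uniformly from the supports satisfy each arc with probability at least $L^{-2}$. □

### 2.4 Random linear equations

Fix a positive integer $w$. Let $M$ be an $n\times d$ matrix over $\mathbb Z/q$, and let $b\in(\mathbb Z/q)^n$. The pair $(M,b)$ is *close* if $b=Ms+e$ for some $s\in(\mathbb Z/q)^d$ and $e\in\{0,\dots,w\}^n$.

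To sample a *$k$-planted* matrix, choose a uniformly random $k$-element set $I\subseteq[n]$. Then choose $M$ uniformly among the matrices whose rows indexed by $I$ sum to zero.

**Hypothesis 6.** *There are a positive integer $w$ and functions $n=n(d)\ge2d$ and $q=q(d)$ with the following properties. Both functions are bounded by a polynomial in $d$ and computable in time polynomial in $d$. The values of $q$ are powers of $3$ and tend to infinity. Moreover:*

- **(a)** *No deterministic polynomial-time algorithm accepts every close pair and rejects a uniformly random pair with probability tending to $1$.*
- **(b)** *For every $c$ there is a $k$ such that no randomized algorithm running in time $O(d^c)$ distinguishes uniform from $k$-planted matrices. That is, the difference between its two acceptance probabilities tends to $0$.*

A concrete candidate is $n=d^2$ and $w=8$, with $q$ the least power of $3$ above $d$.

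Part (a) follows from the hardness of decisional learning with errors, for any error distribution on $\{0,\dots,w\}$. The linearization attack of Arora and Ge [4] needs $d^{\Omega(w)}$ equations. Micciancio and Peikert [16] derive hardness for small errors from worst-case lattice problems, though for fewer equations than we need.

Part (b) is a planted $k$-SUM assumption in the sparse regime, see [1, 11] for related versions. It asks only that the exponent of the running time be unbounded in $k$. The standard attack by guessing and elimination takes about $(n/d)^{k}$ trials.

We do not know how to derive either part from $\mathrm P\ne\mathrm{NP}$.

## 3 The integers cannot be replaced

Let $v$ denote the $3$-adic valuation. The *label* of a non-zero integer $z$ is
$$\chi(z)=\big(v(z)\bmod 3,\ \ z/3^{v(z)}\bmod 27\big).$$
We call its two entries the *level* and the *mantissa*, and we put $\chi(0)=\infty$. This is a variant of Rado's colouring by the last non-zero digit [20]. Define
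$$\lambda(z)=\big(z\bmod 9,\ \ \chi(z),\ \ \chi(z-1),\ \ [z>0]\big),$$
where the last entry is a truth value.

Let $\mathbb B$ be the image of $\mathbb L(\mathbb Z)$ under $\lambda$. Its edges are the triples $(\lambda(x),\lambda(y),\lambda(z))$ with $x+y+z=1$. The structure $\mathbb B$ is finite, and the last entry gives $\mathbb B\to\mathrm{NAE}$. Throughout this section, a *sandwich* is a structure $\mathbb S$ with $\text{1-IN-3}\to\mathbb S\to\mathbb B$.

### 3.1 Recovering the digits

We show that local conditions on labels force an infinite hierarchy of digits, much as in an aperiodic tiling. Larrauri [15] has used tilings in the study of PCSPs for a different purpose.

A triple of labels is *null* if it equals $(\chi(x),\chi(y),\chi(z))$ for some integers with $x+y+z=0$. Every permutation of a null triple is null. We write $-(e,\xi)$ for $(e,-\xi)$.

**Lemma 7.** *Let $((e,\xi),(e,\eta),\ell)$ be null, where $\ell$ is neither $(e,-\xi)$ nor $(e,-\eta)$.*

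1. *If $\xi+\eta\not\equiv0\pmod3$, then $\ell=(e,-\xi-\eta)$.*
2. *If $\xi+\eta\equiv\pm3\pmod 9$, then $\ell=(e+1,\zeta)$ with $3\zeta\equiv-\xi-\eta\pmod{27}$.*

*Proof.* Let $x+y+z=0$ realize the triple. If $v(x)\ne v(y)$, then these valuations differ by at least $3$. In that case $\chi(z)$ is $-\chi(x)$ or $-\chi(y)$, which is excluded. So $v(x)=v(y)$, and both claims follow on dividing by $3^{v(x)}$. □

We also need an elementary fact about maps $g_1,g_2,g_3$ from $\mathbb Z$ to an abelian group.

> $(*)$ If $g_1(a)+g_2(b)+g_3(c)=0$ whenever $a+b+c=0$, then $g_i(a+1)-g_i(a)$ depends on neither $i$ nor $a$.

To see this, compare $(a+1,b,c)$ with $(a,b+1,c)$ and $(a,b,c+1)$, where $a+b+c=-1$.

Let $f_1,f_2,f_3$ be maps from $\mathbb Z$ to labels, and let $t_1,t_2,t_3$ be integers with sum $0$. We say that the maps are *$e$-regular at $(t_1,t_2,t_3)$* if

- $(f_1(a),f_2(b),f_3(c))$ is null whenever $a+b+c=0$, and
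- there is a unit $u$ of $\mathbb Z/9$ such that, for all $i$ and all $a$ not divisible by $3$, the label $f_i(t_i+a)$ has level $e$ and mantissa congruent to $ua$ modulo $9$.

**Lemma 8.** *If $f_1,f_2,f_3$ are $e$-regular at $(t_1,t_2,t_3)$, then the maps $f_i'(a)=f_i(t_i+3a)$ are $(e+1)$-regular at some triple.*

*Proof.* After shifting the arguments, we may assume that $t_1=t_2=t_3=0$. For $3\nmid a$, write $f_i(a)=(e,\xi_i(a))$, so that $\xi_i(a)\equiv ua\pmod 9$. Equations between mantissas are read modulo $27$.

Let $\varepsilon=\pm1$, and let $a,b,c\equiv\varepsilon\pmod3$ have sum $0$. The three mantissas are congruent to $u\varepsilon$ modulo $3$, so none is the negative of another. Lemma 7(1) gives $\xi_1(a)+\xi_2(b)+\xi_3(c)=0$. Apply $(*)$ to the maps $\xi_1(\varepsilon+3t)$, $\xi_2(\varepsilon+3t)$ and $\xi_3(-2\varepsilon+3t)$. We obtain an $s_\varepsilon$ such that
$$\xi_i(a+3)=\xi_i(a)+s_\varepsilon\qquad\text{for all $i$ and all } a\equiv\varepsilon\!\!\pmod 3. \tag{1}$$
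The triple $(\varepsilon,\varepsilon,-2\varepsilon)$ then gives
$$\xi_1(\varepsilon)+\xi_2(\varepsilon)+\xi_3(\varepsilon)=\varepsilon s_\varepsilon. \tag{2}$$

Now fix $t$ with $3\nmid t$, and consider the two null triples
$$\big(f_1(a),\ f_2(-a-3t),\ f_3(3t)\big),\qquad a\in\{1,4\}.$$
In each of them, the first two mantissas sum to $-3ut\equiv\pm3\pmod9$. The four labels in the first two positions are distinct, since their mantissas modulo $9$ are $u$, $4u$, $-u(1+3t)$ and $-u(4+3t)$. So $f_3(3t)$ is the negative of at most one of them, and Lemma 7(2) applies to at least one of the two triples.

It follows that $f_3(3t)=(e+1,\zeta_3(t))$ for some $\zeta_3(t)$. This label does not have level $e$, so Lemma 7(2) applies to both triples:
$$3\zeta_3(t)=-\xi_1(a)-\xi_2(-a-3t)\qquad\text{for } a\in\{1,4\}.$$
Comparing the two equations and using (1) gives $s_1=s_{-1}$. Call this value $s$. The equation for $a=1$ becomes
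$$3\zeta_3(t)=st-\xi_1(1)-\xi_2(-1).$$

Since $s\equiv3u\pmod9$, we can write $s=3u'$ for a unit $u'$ of $\mathbb Z/9$. Since $\xi_1(1)+\xi_2(-1)\equiv0\pmod 9$, we can write $-\xi_1(1)-\xi_2(-1)=3\kappa_3$, where $\kappa_3\in\mathbb Z/9$ is divisible by $3$. Define $\kappa_1$ and $\kappa_2$ by shifting the indices cyclically. The same argument shows that, for each $i$ and each $t$ with $3\nmid t$, the label $f'_i(t)$ has level $e+1$ and mantissa congruent to $u't+\kappa_i$ modulo $9$.

By (2), we have $3(\kappa_1+\kappa_2+\kappa_3)=-s+s=0$ modulo $27$. So the $\kappa_i$ sum to $0$ modulo $9$, and we can choose integers $t_i'\equiv-\kappa_i/u'\pmod 9$ with sum $0$. Each $t_i'$ is divisible by $3$. Hence the maps $f_i'$ are $(e+1)$-regular at $(t_1',t_2',t_3')$, with unit $u'$. □

We call $\alpha\in\widehat{\mathbb Z}_3$ a *centre* of a map $f$ from $\mathbb Z$ to labels if $f(a)$ has level $v(a-\alpha)\bmod 3$ for every integer $a\neq\alpha$. A map has at most one centre. Indeed, if $v(\alpha-\alpha')=j<\infty$, then an integer $a$ with $v(a-\alpha)=j+1$ has $v(a-\alpha')=j$.

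**Lemma 9.** *If $f_1,f_2,f_3$ are $0$-regular at $(t_1,t_2,t_3)$, then they have centres $\alpha_i\equiv t_i\pmod 3$, and $\alpha_1+\alpha_2+\alpha_3=0$.*

*Proof.* Put $f_i^{(0)}=f_i$ and $t_i^{(0)}=t_i$. Iterating Lemma 8 gives maps $f_i^{(j)}$ that are $(j\bmod 3)$-regular at $(t_1^{(j)},t_2^{(j)},t_3^{(j)})$, where $f_i^{(j+1)}(a)=f_i^{(j)}(t_i^{(j)}+3a)$. Define
$$\alpha_i^{(j)}=t_i^{(j)}+3t_i^{(j+1)}+9t_i^{(j+2)}+\cdots .$$

We claim that $f_i^{(j)}(a)$ has level $j+v(a-\alpha_i^{(j)})$ modulo $3$ whenever $a\ne\alpha_i^{(j)}$. We use induction on the valuation, for all $j$ at once. Valuation $0$ is covered by regularity. Otherwise $a=t_i^{(j)}+3a'$ for an integer $a'$, and $a-\alpha_i^{(j)}=3(a'-\alpha_i^{(j+1)})$, so the induction hypothesis applies to $f_i^{(j+1)}(a')$.

Thus the $\alpha_i^{(0)}$ are centres. They sum to $0$ term by term. □

### 3.2 Sandwiches are 3-adic or NP-hard

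**Theorem 10.** *Let $\mathbb S$ be a sandwich such that $\mathrm{CSP}(\mathbb S)$ is not NP-hard. Then every rooted instance $\mathbb X\to\mathbb S$ has a solution over $\widehat{\mathbb Z}_3$.*

*Proof.* Fix a homomorphism $h\colon\mathbb S\to\mathbb B$. We call the first entry of a vertex of $\mathbb B$ its *residue*. Reducing residues modulo $3$ gives a homomorphism $\rho\colon\mathbb S_0\to\mathbb L(\mathbb Z/3)$. By Lemma 5, there are homomorphisms $f\colon\mathbb X^n\to\mathbb S$ with arbitrarily large support.

We first construct maps $P,Q\colon X\times\mathbb Z\to B$ such that

- **(i)** $(P(x,a),P(y,b),Q(z,c))$ is an edge of $\mathbb B$ whenever $(x,y,z)$ is an edge of $\mathbb X$ and $a+b+c=0$, and
- **(ii)** the residues of $P(0,1)$ and $P(1,0)$ both differ modulo $3$ from that of $P(0,0)$.

By Kőnig's lemma, it suffices to construct such maps on $X\times\{-L,\dots,L\}$ for each $L\ge1$.

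Take $f$ with very large support, and assume without loss of generality that $1\in\mathrm{supp}(f)$. For $x\in X$ and $I\subseteq\{2,\dots,n\}$, let $(x,I)\in X^n$ have first entry $x$, entry $1$ on $I$, and entry $0$ elsewhere. Let $\bar I=\{2,\dots,n\}\setminus I$ and $F=h\circ f$.

Colour $I$ by the pair of maps $x\mapsto F(x,I)$ and $x\mapsto F(x,\bar I)$. The number of colours is independent of $f$. By Ramsey's theorem, if the support is large enough, there is a set $H\subseteq\mathrm{supp}(f)\setminus\{1\}$ of size $3L$ such that the colour of $I\subseteq H$ depends only on $|I|$. Using subsets of $H$, put
$$P(x,a)=F(x,I)\ \text{ for } |I|=L+a,\qquad Q(z,c)=F(z,\bar I)\ \text{ for } |I|=2L-c.$$

If $a+b+c=0$, then $H$ has disjoint subsets $I$ and $J$ of sizes $L+a$ and $L+b$, and $|I\cup J|=2L-c$. For each edge $(x,y,z)$ of $\mathbb X$, the vertices $(x,I)$, $(y,J)$ and $(z,\overline{I\cup J})$ form an edge of $\mathbb X^n$. This gives (i). Condition (ii) holds because $\mu_f$ is additive and $H\cup\{1\}\subseteq\mathrm{supp}(f)$.

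We now read a solution off $P$ and $Q$. Let $p_x(a)$ be the second entry of $P(x,a)$, and let $q_z(c)$ be the third entry of $Q(z,c)$. Fix an edge $(x,y,z)$ of $\mathbb X$. By (i) and the definition of $\mathbb B$, the triple $(p_x(a),p_y(b),q_z(c))$ is null whenever $a+b+c=0$.

Let $r_1(a)$ and $r_2(b)$ be the residues of $P(x,a)$ and $P(y,b)$. Let $r_3(c)$ be the residue of $Q(z,c)$ minus $1$. These three values sum to $0$ in $\mathbb Z/9$ whenever $a+b+c=0$. By $(*)$, we have $r_i(a)=ua+\kappa_i$, where the $\kappa_i$ sum to $0$.

Since $\mathbb X$ is symmetric and connected, the slope $u$ is the same for all edges. By (ii), it is a unit. Choose integers $t_i\equiv-\kappa_i/u\pmod9$ with sum $0$. An integer not divisible by $3$ has level $0$ and is congruent to its mantissa. Hence $p_x,p_y,q_z$ are $0$-regular at $(t_1,t_2,t_3)$.

By Lemma 9, each $p_x$ has a centre $\alpha(x)$ and each $q_z$ has a centre $\gamma(z)$. Centres are unique, so they do not depend on the chosen edge, and
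$$\alpha(x)+\alpha(y)+\gamma(z)=0\qquad\text{for every edge }(x,y,z).$$
Comparing the permutations of an edge shows that $\alpha-\gamma$ is constant on that edge. It is therefore constant on $X$, say equal to $C$. Thus $\alpha(x)+\alpha(y)+\alpha(z)=C$ for every edge, and in particular $C=2\alpha(0)+\alpha(1)$.

The residue of $P(x,a)$ is congruent to $u(a-\alpha(x))$ modulo $3$. So (ii) shows that $\alpha(1)-\alpha(0)$ is a unit of $\widehat{\mathbb Z}_3$. The required solution is
$$x\mapsto\frac{\alpha(x)-\alpha(0)}{\alpha(1)-\alpha(0)}.\qquad\square$$

**Corollary 11.** *Let $\mathbb S$ be a sandwich such that $\mathrm{CSP}(\mathbb S)$ is not NP-hard. Then $\mathbb S_0\to\mathbb L(\widehat{\mathbb Z}_3)$, every such homomorphism has infinite image, and $\mathbb S_0$ has no minimal finite factor.*

*Proof.* Each finite substructure of $\mathbb S_0$ lies in a disjoint union of rooted instances contained in $\mathbb S_0$. The first claim follows from Theorem 10 and the compactness of $\widehat{\mathbb Z}_3$.

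Suppose that some $\rho\colon\mathbb S_0\to\mathbb L(\widehat{\mathbb Z}_3)$ takes only $V$ values. Then each associated $\mu_f$ takes at most $V$ values. Since $\widehat{\mathbb Z}_3$ is torsion-free and $\mu_f$ is additive, each non-zero value is taken on fewer than $V$ singletons. So $|\mathrm{supp}(f)|\le V^2$. Lemma 5 with $\mathbb X=\text{1-IN-3}$ gives a contradiction.

Finally, a minimal finite factor $\mathbb C$ of $\mathbb S_0$ would map to $\mathbb L(\mathbb Z/3^j)$ for every $j$. By compactness, it would map to $\mathbb L(\widehat{\mathbb Z}_3)$. The composition $\mathbb S_0\to\mathbb C\to\mathbb L(\widehat{\mathbb Z}_3)$ would have finite image. □

Corollary 11 gives item 3 of Theorem 2. Together with Lemma 3, it gives item 2.

### 3.3 Sandwiches with finitely many orbits

We now encode noisy linear equations as rooted instances. Testing a noisy codeword with a hidden short dependency is a familiar idea in cryptography [2, 3, 11]. Here an algorithm for the sandwich will pass this test without being given the dependency.

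**Lemma 12.** *From an $n\times d$ matrix $M$ and a vector $b$ over $\mathbb Z/q$, one can construct in time polynomial in $n,d,q,w$ a rooted instance $\mathbb X(M,b)$, with distinct vertices $e_{i,t}\notin\{0,1\}$ for $i\in[n]$ and $t\in[w]$, such that the following hold.*

1. *If $(M,b)$ is close, then $\mathbb X(M,b)\to\text{1-IN-3}$.*
2. *If the rows of $M$ indexed by $I$ sum to zero, then every solution $\varphi$ of $\mathbb X(M,b)$ over $\mathbb Z/q$ satisfies*
$$\sum_{i\in I}\sum_{t\in[w]}\varphi(e_{i,t})=\sum_{i\in I}b_i.$$

*Proof.* Start with the edge $(0,0,1)$, and add every edge together with its permutations. To impose $x+y=z$, add a new vertex $z'$ and the edges $(x,y,z')$ and $(z,0,z')$. Every solution then satisfies this equation. Conversely, Boolean values that satisfy it over $\mathbb Z$ extend to $z'$.

A *comparator* on vertices $x,y$ consists of new vertices $x',l,h$ and the equations $l+x'=x$ and $x'+y=h$. Every solution satisfies $l+h=x+y$. Any Boolean values of $x$ and $y$ extend with $l=\min(x,y)$ and $h=\max(x,y)$.

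Consider an equation between two sums of vertices, with repetitions allowed. Pad the sums to the same length with the vertex $0$. Pass each side through a sorting network of comparators, and impose $x+0=y$ on corresponding outputs. Every solution satisfies the original equation, and Boolean values that satisfy it over $\mathbb Z$ extend to the whole gadget.

Regard the entries of $M$ and $b$ as integers in $\{0,\dots,q-1\}$. For each $i\in[n]$, impose in this way the equation
$$\sum_{j\in[d]}M_{ij}\sum_{t\in[q]}s_{j,t}+\sum_{t\in[w]}e_{i,t}\;=\;b_i\cdot1+q\sum_{t\in[dq+w]}c_{i,t}.$$
Here the $s_{j,t}$, $e_{i,t}$ and $c_{i,t}$ are new vertices, and those that occur in no equation are discarded. Every gadget is attached to $0$, so we obtain a rooted instance.

If $b=Ms+e$ with $e\in\{0,\dots,w\}^n$, write $s$, $e$ and the integer quotients in unary. This proves the first claim. For the second, add the equations with $i\in I$ modulo $q$. □

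**Lemma 13.** *Let $\mathbb S$ be a sandwich with $N<\infty$ orbits of $(kw+2)$-tuples, such that $\mathrm{CSP}(\mathbb S)$ is not NP-hard. Let $q$ be a power of $3$, and let $M$ be a matrix over $\mathbb Z/q$ in which some $k\ge1$ rows sum to zero. Then, for uniformly random $b$,*
$$\Pr[\mathbb X(M,b)\to\mathbb S]\le N/q.$$

*Proof.* Let $I$ index these $k$ rows, and put $\sigma(b)=\sum_{i\in I}b_i$. Let $\bar e$ be the tuple consisting of $0$, $1$ and the vertices $e_{i,t}$ with $i\in I$.

Suppose that homomorphisms $g\colon\mathbb X(M,b)\to\mathbb S$ and $g'\colon\mathbb X(M,b')\to\mathbb S$ send $\bar e$ into the same orbit. After composing $g'$ with an automorphism, we may assume that $g(\bar e)=g'(\bar e)$. Glue disjoint copies of the two instances along $\bar e$. The result is a rooted instance that maps to $\mathbb S$.

By Theorem 10, this instance has a solution over $\widehat{\mathbb Z}_3$, and hence over $\mathbb Z/q$. Applying Lemma 12(2) to each half gives $\sigma(b)=\sigma(b')$.

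Thus $\sigma$ takes at most $N$ values on the vectors $b$ with $\mathbb X(M,b)\to\mathbb S$. The claim follows, since $\sigma(b)$ is uniformly distributed in $\mathbb Z/q$. □

The next theorem gives item 1 of Theorem 2.

**Theorem 14.** *Assume Hypothesis 6. For every $c$ there is an $m$ such that no sandwich $\mathbb S$ with finitely many orbits of $m$-tuples has a CSP decidable in time $O(L^c)$ on inputs of size $L$.*

*Proof.* Take $w,n,q$ from the hypothesis. There is a $c'$, independent of $\mathbb S$, such that $O(d^{c'})$ steps suffice to construct $\mathbb X(M,b)$ and run an $O(L^c)$-time algorithm on it. Let $k$ be given by part (b) for $c'$, and put $m=kw+2$.

Suppose that a sandwich $\mathbb S$ has $N<\infty$ orbits of $m$-tuples and that $\mathrm{CSP}(\mathbb S)$ is decidable in time $O(L^c)$.

If $\mathrm{CSP}(\mathbb S)$ is NP-hard, then $\mathrm P=\mathrm{NP}$, so closeness is decidable in polynomial time. A uniformly random pair is close with probability at most
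$$q^{d-n}(w+1)^n\le\big((w+1)/\sqrt q\big)^n,$$
which tends to $0$. This contradicts part (a). So $\mathrm{CSP}(\mathbb S)$ is not NP-hard.

Consider the algorithm that accepts $(M,b)$ exactly when $\mathbb X(M,b)\to\mathbb S$. It runs in time $O(d^{c'})$, and it accepts every close pair by Lemma 12(1). For $k$-planted $M$ and uniform $b$, Lemma 13 bounds its acceptance probability by $N/q$, which tends to $0$.

Drawing $b$ at random turns this algorithm into a randomized test on $M$ alone. By part (b), its acceptance probability also tends to $0$ for uniform $M$. So the algorithm rejects a uniformly random pair with probability tending to $1$, contrary to part (a). □

## 4 Applications and discussion

### 4.1 Pp-constructions

A structure $\mathbb T$ *pp-constructs* $(\text{1-IN-3},\mathbb B)$ if some pp-power of $\mathbb T$ is a sandwich for this pair [8]. This is the form in which Barto posed Question 1. A pp-power of an $\omega$-categorical structure $\mathbb T$ is again $\omega$-categorical, and its CSP reduces to $\mathrm{CSP}(\mathbb T)$ in polynomial time. Theorem 2 therefore has the following consequence.

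**Corollary 15.** *Assume Hypothesis 6. If an $\omega$-categorical structure with finite signature pp-constructs $(\text{1-IN-3},\mathbb B)$, then its CSP is not in P.*

So, under Hypothesis 6, the sandwich conjecture of [10] fails when sandwiches are required to be $\omega$-categorical. The unrestricted conjecture is not affected, since $\mathbb L(\mathbb Z)$ is a tractable sandwich for our example.

### 4.2 Large girth

The *girth* of a structure is half the girth of its incidence graph. Let $\mathrm{CSP}_{>l}(\mathbb S)$ be the restriction of $\mathrm{CSP}(\mathbb S)$ to inputs of girth larger than $l$. Guzmán-Pro [14, Lemma 17] observed that a sandwich already solves a PCSP when $\mathrm{CSP}_{>l}(\mathbb S)$ is in P for some $l$.

Our lower bounds apply to this stronger technique once equality is in the signature. Let $\text{1-IN-3}^{=}$ and $\mathbb B^{=}$ be the expansions by a binary symbol $E$ interpreted as equality. Their PCSP is still solved by linear equations over $\mathbb Z$.

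**Corollary 16.** *Let $\text{1-IN-3}^{=}\to\mathbb S\to\mathbb B^{=}$ and $l\ge1$.*

- *If $\mathbb S$ is a reduct of an $\omega$-categorical Ramsey structure, then $\mathrm{CSP}_{>l}(\mathbb S)$ is NP-hard.*
- *If $\mathbb S$ is $\omega$-categorical and Hypothesis 6 holds, then $\mathrm{CSP}_{>l}(\mathbb S)$ is not in P.*

*Proof.* Define a reduct $\mathbb S'$ of $\mathbb S$ with one ternary relation. A triple $(x_1,x_2,x_3)$ is an edge of $\mathbb S'$ if $\mathbb S$ has an edge $(y_1,y_2,y_3)$ with an $E$-walk of length $l$ from each $x_i$ to $y_i$. Since $E$ is equality in both outer structures, $\text{1-IN-3}\to\mathbb S'\to\mathbb B$.

Replace each edge of an input to $\mathrm{CSP}(\mathbb S')$ by a fresh copy of this defining gadget. Every cycle of the result runs through two whole $E$-paths, so its girth exceeds $l$. Thus $\mathrm{CSP}(\mathbb S')$ reduces to $\mathrm{CSP}_{>l}(\mathbb S)$, and Theorem 2 applies to $\mathbb S'$. □

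### 4.3 Open questions

The proof of Theorem 10 uses the ternary digits stored in $\mathbb B$, which NAE does not retain. It therefore gives no information on Question 1. Even for $\mathbb B$, we do not know whether the average-case hypothesis can be removed.

**Question 17.** *Is $\mathrm{CSP}(\mathbb S)$ NP-hard for every $\omega$-categorical $\mathbb S$ with $\text{1-IN-3}\to\mathbb S\to\mathbb B$?*

By Corollary 11, the rooted part of a counterexample would have no minimal finite factor. Under Hypothesis 6, its CSP would be neither in P nor NP-hard.

It would also be good to know whether item 2 of Theorem 2 holds for the original problem.

**Question 18.** *Let $\mathbb S$ be a reduct of an $\omega$-categorical Ramsey structure with $\text{1-IN-3}\to\mathbb S\to\mathrm{NAE}$. Is $\mathrm{CSP}(\mathbb S)$ NP-hard?*
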